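\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wick}[1]{\,{:}#1{:}\,}

\title{Optimal Gaussian base distributions for Fokker-Planck transition densities:
the short-time exponents $1$, $2$, $3$ and $5$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how well a Gaussian can approximate the transition law of a smooth non-degenerate stochastic differential equation (SDE) at short times. For constant diffusion and globally bounded drift derivatives, Zeng, Wan, Wang, Nobile and Zhou showed that local linearization has relative entropy error $\cO(t^3)$. We obtain the exact order and leading constant, allowing state-dependent diffusion and coefficients that grow like $e^{K|x|^2}$. We then optimize over all Gaussians. Over a connected open set of initial states, the optimal error has order $t$, $t^2$, $t^3$ or $t^5$, unless the SDE is linear on that set. Each case is characterized by the coefficients. The order $t^5$ occurs exactly for constant diffusion with an energy-conserving quadratic nonlinearity, as in the Lorenz system. One explicit Gaussian attains the optimal order and constant in all four cases. Finally, a smooth normalizing flow equal to the identity at $t=0$ cannot improve on this optimum when the diffusion is state dependent, while triangular flows without that constraint reach every order.
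\end{abstract}

\section{Introduction}

The transition probability density function (PDF) of an SDE determines the solution of the associated Fokker-Planck equation (FPE) for every initial distribution. It collapses to a Dirac mass as $t\to0$, so numerical representations usually build in an explicit short-time approximation. Recent solvers use a Gaussian for this purpose, as the base distribution of a conditional normalizing flow \cite{SN,Zeng}.

The starting point of this work is the analysis of Zeng, Wan, Wang, Nobile and Zhou \cite[Proposition 2]{Zeng}. They compare the transition law $\nu_t$ with the law $\sigma_t$ of the locally linearized SDE, a construction associated with Ozaki (see \cite{SO}). For constant non-degenerate diffusion, they bound both $H(\sigma_t\mid\nu_t)$ and $\|\sigma_t-\nu_t\|_{\TV}^2$ by $\cO(t^2)$ when the drift has a bounded gradient, and by $\cO(t^3)$ when its Hessian is also bounded. The proof uses the entropy inequality of \cite{BRS}; a related Girsanov estimate for Langevin sampling appears in \cite{Dal}. The result does not say whether another Gaussian does better, and its hypotheses exclude two of the three test problems in \cite{Zeng}.

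For state-dependent diffusion, Bras, Pag\`es and Panloup \cite{BPP} bound the total variation error of one Euler step by $\cO(t^{r/(2r+1)})$ for a $C_b^{2r}$ noise coefficient, and give an example with exact order $t^{1/2}$. Ren and Wang \cite{RW} bound the relative entropy between two diffusions by uniform distances between their coefficients. Gaussian approximation in relative entropy has also been studied for small noise \cite{SS}.

The closest technical work concerns short-time density expansions \cite{AS,IB,Kap,Wat}. Our Lemma~\ref{lem:exp} is a version of these known expansions, using A\"it-Sahalia's joint expansion of the log-density in space and time, and the generic leading terms can be read from them. Our passage from densities to entropy, by separating a central region from the tails, follows the pattern of the entropic central limit theorem \cite{BCG}. The new step is to determine every way in which the non-Gaussian terms can cancel on an open set of initial states. To our knowledge, the resulting classification has not been obtained before. We prove three results.

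First, under hypotheses weaker than those of \cite{Zeng}, we replace $\cO(t^2)$ by $o(t^2)$, and $\cO(t^3)$ by an exact limit.

Second, and this is the main result, we treat all smooth non-degenerate SDEs. Unless the equation is linear, the exponent of the linearized law belongs to $\{1,2,3,4\}$, and the optimal Gaussian exponent belongs to $\{1,2,3,5\}$. We characterize each case and compute its constant. The optimum in relative entropy is attained by the third-order Taylor moment expansion, an approximation known in statistics and filtering \cite{Kes,Zhao}.

Third, we determine when a smooth normalizing flow can go beyond the Gaussian optimum. The constructive half adapts the Cornish--Fisher method that Davie \cite{Dav} developed for Wasserstein distances.

Section~\ref{sec:setup} fixes the assumptions and notation. Section~\ref{sec:gauss} contains the results on Gaussians, and Section~\ref{sec:flow} those on flows. Examples follow in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:concl}. The proofs are in the appendices.

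\section{Problem setup}\label{sec:setup}

Let $\nu_t$ be the law at time $t$ of the $\R^d$-valued solution of
\begin{equation}\label{sde}
\dd X_t=f(X_t)\,\dd t+g(X_t)\,\dd W_t,\qquad X_0=x_0 .
\end{equation}
Throughout, $f$ and $g$ are locally Lipschitz and solutions do not explode. Put $a=gg^\top$ and $\cL=f\cdot\nabla+\frac12a:\nabla^2$. We use a local smoothness assumption and a global growth assumption.
\begin{itemize}
\item[(S)] The set $\Omega_0\subset\R^d$ of initial states is nonempty, open and connected. On $\Omega_0$, the coefficients $f,a$ are $C^\infty$ and $a$ is positive definite.
\item[(G)] The matrix $a$ is positive definite on $\R^d$ and, for some $K\ge1$ and almost every $x$,
\[
|f(x)|+\|\nabla f(x)\|+\|a(x)\|+\|a(x)^{-1}\|+\|\nabla a(x)\|\le Ke^{K|x|^2}.
\]
\end{itemize}
Assumption (G) is needed only for statements about relative entropy.

We consider two Gaussian approximations. The first, $\sigma_t$, is the law of the linearized SDE
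\begin{equation}\label{lin}
\dd\widehat X_t=\bigl(f(x_0)+\nabla f(x_0)(\widehat X_t-x_0)\bigr)\dd t+g(x_0)\,\dd W_t,\qquad \widehat X_0=x_0 .
\end{equation}
The second is $\sigma_t^*=\mathcal N(m_t^*,\Sigma_t^*)$, where, with all functions evaluated at $x=x_0$,
\begin{equation}\label{tme}
m_t^*=\sum_{k=0}^3\frac{t^k}{k!}\cL^kx,\qquad
\Sigma_t^*=\sum_{k=1}^3\frac{t^k}{k!}\Bigl(\cL^k(xx^\top)-\sum_{i=0}^k\binom ki(\cL^ix)(\cL^{k-i}x)^\top\Bigr).
\end{equation}
Since $\Sigma_t^*=ta(x_0)+\cO(t^2)$, this covariance is positive definite for small $t$.

\subsection{Notation}

We write $H(\mu\mid\nu)=\int\log(\dd\mu/\dd\nu)\,\dd\mu$ and $\|\mu-\nu\|_{\TV}=\sup_E|\mu(E)-\nu(E)|$. The vector $Z$ is standard normal, $\varphi$ is its PDF, and $\varphi_t$ is the PDF of $\sqrt t\,Z$. The $\He_\alpha$ are the monic Hermite polynomials orthogonal with respect to $\varphi$. For a homogeneous polynomial $P=\sum_{|\alpha|=n}c_\alpha z^\alpha$, put $\wick{P}=\sum c_\alpha\He_\alpha$. Then $\wick{P}$ is orthogonal to all polynomials of degree less than $n$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken with respect to $\varphi(z)\dd z$, so that $\|\wick{P}\|_2^2=\sum\alpha!\,c_\alpha^2$.

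The \emph{normalized coordinates} at $x_0$ are defined by $x=x_0+\Lambda v$, where $\Lambda$ is the lower-triangular Cholesky factor of $a(x_0)$. The coefficients become $\Lambda^{-1}f(x_0+\Lambda v)$ and $\Lambda^{-1}a(x_0+\Lambda v)\Lambda^{-\top}$, again denoted by $f(v)$ and $a(v)$. Thus $a(0)=I$. This change preserves both discrepancies and commutes with \eqref{lin} and \eqref{tme}. In these coordinates, set
\[
f_0=f(0),\quad J=\nabla f(0),\quad S=\tfrac12(J+J^\top),\quad
B(u,v)=\tfrac12\nabla^2f(0)[u,v],\quad A(v)=(\partial_va)(0)\,v,
\]
where $\partial_v$ is the derivative in the direction $v$. Positive constants $c,C$ may change from line to line.

\section{Gaussian base distributions}\label{sec:gauss}

\subsection{How accurate is linearization under constant diffusion?}

We begin with a result that needs neither (S) nor (G).

\begin{proposition}\label{prop:const}
Suppose that $g$ is constant, $a$ is positive definite and $|f(x)|\le Ke^{K|x|^2}$. If $f$ is differentiable at $x_0$, then $H(\sigma_t\mid\nu_t)$ and $\|\sigma_t-\nu_t\|_{\TV}^2$ are $o(t^2)$. If $f$ is twice differentiable at $x_0$, then
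\[
\lim_{t\to0}\frac{H(\sigma_t\mid\nu_t)}{t^3}=\tfrac12\|D\|_2^2,\qquad
\lim_{t\to0}\frac{\|\sigma_t-\nu_t\|_{\TV}}{t^{3/2}}=\tfrac12\|D\|_1,
\]
where, in normalized coordinates, $D(z)=\frac13\wick{z\cdot B(z,z)}+\frac14\Delta f(0)\cdot z$.

Proof. See Appendix~\ref{app:const}.
\end{proposition}

The polynomial $D$ can vanish even though the Hessian does not. We next find all cancellations of this kind, including those for state-dependent diffusion.

\subsection{How accurate can any Gaussian be?}

We say that $a$ is of \emph{Killing type} if
\[
v^\top(\partial_va^{-1})(x)\,v=0\qquad\text{for all }x\in\Omega_0,\ v\in\R^d,
\]
that is, if $a^{-1}$ is a Killing tensor of flat space. When $a$ is constant on $\Omega_0$, we call $f$ \emph{conservative quadratic} if, on $\Omega_0$, it is an affine map plus a nonzero homogeneous quadratic map $f^{(2)}$ such that
\[
x^\top a^{-1}f^{(2)}(x)=0\qquad\text{for all }x .
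\]
Every SDE satisfying (S) belongs to exactly one of the following classes. All conditions refer to $\Omega_0$.
\begin{itemize}
\item[I.] $a$ is not of Killing type.
\item[II.] $a$ is of Killing type and is not constant.
\item[III.] $a$ is constant, and $f$ is neither affine nor conservative quadratic.
\item[IV.] $a$ is constant, $f$ is conservative quadratic, and $a:\nabla^2f\ne0$.
\item[V.] $a$ is constant, $f$ is conservative quadratic, and $a:\nabla^2f=0$.
\item[VI.] $a$ is constant and $f$ is affine.
\end{itemize}
For the first five classes, define exponents $\kappa,\lambda$ and polynomials $D^*,D$ as follows. The polynomials are computed in the normalized coordinates at $x_0$.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ccccc}
\toprule
&\multicolumn{2}{c}{Optimal Gaussian}&\multicolumn{2}{c}{Linearized SDE}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
Class&$\kappa$&$D^*(z)$&$\lambda$&$D(z)$\\
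\midrule
I&1&$\frac14\wick{z\cdot A(z)}$&1&$D^*(z)$\\
II&2&$\frac16\wick{|A(z)|^2}$&2&$D^*(z)+\frac14\wick{z\cdot(\cL a)(0)z}$\\
III&3&$\frac13\wick{z\cdot B(z,z)}$&3&$D^*(z)+\frac14\Delta f(0)\cdot z$\\
IV&5&$-\frac14\wick{Sz\cdot B(z,z)}$&3&$\frac14\Delta f(0)\cdot z$\\
V&5&$-\frac14\wick{Sz\cdot B(z,z)}$&4&$-\frac13\wick{f_0\cdot B(z,z)}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{proposition}[Main result]\label{prop:main}
Assume (S), and also (G) for the statements about $H$. In classes I--V, the following hold for $x_0\in\Omega_0$ as $t\to0$.
\begin{enumerate}
\item[(i)] Uniformly for $x_0$ in compact subsets of $\Omega_0$,
\begin{align*}
H(\sigma_t\mid\nu_t)&=\tfrac12\|D\|_2^2\,t^\lambda+o(t^\lambda),&
\|\sigma_t-\nu_t\|_{\TV}&=\tfrac12\|D\|_1\,t^{\lambda/2}+o(t^{\lambda/2}),\\
H(\sigma_t^*\mid\nu_t)&=\tfrac12\|D^*\|_2^2\,t^\kappa+o(t^\kappa),&
\|\sigma_t^*-\nu_t\|_{\TV}&=\tfrac12\|D^*\|_1\,t^{\kappa/2}+o(t^{\kappa/2}).
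\end{align*}
\item[(ii)] With infima over all Gaussian measures $\gamma$, and the minimum over polynomials $R$,
\begin{align*}
\inf_\gamma H(\gamma\mid\nu_t)&=\tfrac12\|D^*\|_2^2\,t^\kappa+o(t^\kappa),\\
\inf_\gamma\|\gamma-\nu_t\|_{\TV}&\ge\tfrac12\min_{\deg R\le2}\|D^*+R\|_1\,t^{\kappa/2}+o(t^{\kappa/2}).
\end{align*}
\item[(iii)] All leading constants in (i) and (ii) are positive for $x_0$ in a nonempty open subset of $\Omega_0$. In classes IV and V they are positive for almost every $x_0\in\Omega_0$.
\end{enumerate}
In class VI, $H(\sigma_t\mid\nu_t)$ and $\|\sigma_t-\nu_t\|_{\TV}$ are $\cO(t^N)$ for every $N$.

Proof. See Appendix~\ref{app:main}.
\end{proposition}

Three consequences follow directly.
\begin{itemize}
\item Under (S) and (G), the bound $H(\sigma_t\mid\nu_t)=\cO(t^3)$ holds at every $x_0\in\Omega_0$ if and only if $a$ is constant on $\Omega_0$.
\item If Gaussians achieve entropy error $o(t^3)$ at every $x_0\in\Omega_0$, then they achieve $\cO(t^5)$.
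\item If Gaussians achieve total variation error $o(t^{5/2})$ at every $x_0\in\Omega_0$, then $a$ is constant and $f$ is affine on $\Omega_0$.
\end{itemize}
By joint convexity of the two discrepancies, the upper bounds on the orders in (i) also hold for the Chapman-Kolmogorov mixtures over any initial distribution compactly supported in $\Omega_0$.

\section{Normalizing flows near the initial time}\label{sec:flow}

A \emph{smooth flow} at $x_0$ is a $C^\infty$ map $T:\R^d\times[0,t_0]\to\R^d$, for some $t_0>0$, such that each $T(\cdot,t)$ is a diffeomorphism, $T(x_0,0)=x_0$ and $\nabla T(x_0,0)=I$. It defines the approximation $\mu_t^T=(T(\cdot,t)^{-1})_\#\sigma_t$.

\begin{proposition}\label{prop:flow}
Assume (S), and also (G) for the statements about $H$. Fix $x_0\in\Omega_0$.
\begin{enumerate}
\item[(i)] In classes I and II, every smooth flow with $T(\cdot,0)=\mathrm{Id}$ satisfies
\begin{align*}
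H(\mu_t^T\mid\nu_t)&\ge\tfrac12\|D^*\|_2^2\,t^\kappa+o(t^\kappa),\\
\|\mu_t^T-\nu_t\|_{\TV}&\ge\tfrac12\min_{\deg R\le2}\|D^*+R\|_1\,t^{\kappa/2}+o(t^{\kappa/2}).
\end{align*}
\item[(ii)] In every class and for every $N$, there is an increasing triangular smooth flow, polynomial in $(x,t)$ near $(x_0,0)$, for which $H(\mu_t^T\mid\nu_t)$ and $\|\mu_t^T-\nu_t\|_{\TV}^2$ are $\cO(t^N)$. In classes III--VI it can be chosen with $T(\cdot,0)=\mathrm{Id}$.
\end{enumerate}

Proof. See Appendix~\ref{app:flow}.
\end{proposition}

For any fixed depth and weights, the coupling network of \cite{Zeng} is a smooth flow with $T(\cdot,0)=\mathrm{Id}$. Under state-dependent diffusion it therefore cannot improve the short-time order of its base distribution over $\Omega_0$. This concerns the limit $t\to0$ and does not restrict the accuracy at a fixed positive time.

\section{Examples}\label{sec:ex}

In this section $x$ denotes the initial state.

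\subsection{The test problems of Zeng et al.}

The Bene\v s SDE, with $f_i=\tanh x_i$ and $a=I$, is in class III. The entropy constants of $\sigma_t$ and $\sigma_t^*$ are $\frac{11}{96}$ and $\frac1{12}$, respectively, times $\sum_i(\tanh''x_i)^2$.

The oscillator with $f=(2x_2,\ 2x_1-0.8x_2-0.2x_1^3)$ and $a=\operatorname{diag}(0.4,0.8)$ has an unbounded drift gradient but satisfies (G). It is in class III, with
\[
H(\sigma_t\mid\nu_t)=0.017\,x_1^2t^3+o(t^3),\qquad \inf_\gamma H(\gamma\mid\nu_t)=0.008\,x_1^2t^3+o(t^3).
\]

The third problem has $g=\operatorname{diag}(0.5+0.3x_1,\ 0.4+0.1\sin x_2)$ and $\Omega_0=(-1,1)^2$. It is in class I, with $D^*=0.15\,\He_3(z_1)+0.05\cos(x_2)\He_3(z_2)$. The noise degenerates outside $\Omega_0$, so we use only the total variation statements. They show that the optimal Gaussian error has exact order $t^{1/2}$ at every initial state.

\subsection{The exceptional classes}

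Classes II, IV and V are empty for $d=1$, but all three occur in higher dimensions. For $d\ge2$, the matrix $a=(I+xx^\top)/(1+|x|^2)$ gives class II, because $v^\top a^{-1}v=|v|^2+|x|^2|v|^2-(x\cdot v)^2$ is constant along lines in the direction $v$. The drift $f=(x_2^2,-x_1x_2)$ with $a=I$ gives class IV.

The Lorenz system $f=(s(x_2-x_1),\ rx_1-x_2-x_1x_3,\ x_1x_2-bx_3)$ with $a=I$ is in class V. Here
\begin{align*}
H(\sigma_t\mid\nu_t)&=\frac{f_2(x)^2+f_3(x)^2}{18}\,t^4+o(t^4),\\
\inf_\gamma H(\gamma\mid\nu_t)&=\frac{(s+r-x_3)^2+x_2^2+2(1-b)^2}{64}\,t^5+o(t^5).
\end{align*}

\section{Conclusion}\label{sec:concl}

We replaced the short-time upper bounds for the linearized base distribution by exact asymptotics, extended them to state-dependent diffusion and rapidly growing coefficients, and found the optimum over all Gaussians. For nonlinear equations the optimal exponent over an open set of initial states is $1$, $2$, $3$ or $5$, and \eqref{tme} attains it. Triangular flows reach any order, but under state-dependent diffusion this requires a map that differs from the identity at $t=0$. We have not treated time-dependent coefficients, diffusion that degenerates at the initial state, or the entropy $H(\nu_t\mid\sigma_t)$.

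\appendix

\section{Proof of Proposition~\ref{prop:const}}\label{app:const}

Use normalized coordinates and put $\eps=\sqrt t$. The process $(\widehat X_{ts}/\eps)_{s\le1}$ has the law of the solution of
\[
\dd\xi_s=(\eps f_0+\eps^2J\xi_s)\,\dd s+\dd W_s,\qquad \xi_0=0,
\]
where we use one $d$-dimensional Brownian motion for all $\eps$. Then $\xi\to W$ uniformly as $\eps\to0$, and $\sup|\xi|\le C(1+\sup|W|)$. Define
\[
\varrho(v)=f(v)-f_0-Jv,\qquad \theta_s=\eps\varrho(\eps\xi_s),\qquad
Y=\int_0^1\theta_s\cdot\dd W_s-\frac12\int_0^1|\theta_s|^2\dd s .
\]
Apply Girsanov's theorem up to the exit times of large balls. Non-explosion then gives $\E e^Y=1$ and shows that $U=\E[e^Y\mid\xi_1]$ is the likelihood ratio $\dd\nu_t/\dd\sigma_t$ at $\eps\xi_1$. With the nonnegative convex function $\psi(u)=u-1-\log u$, we have
\[
H(\sigma_t\mid\nu_t)=\E\psi(U),\qquad \|\sigma_t-\nu_t\|_{\TV}=\tfrac12\E|U-1| .
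\]

In the differentiable case let $k=1$ and $\theta_s^0=0$. In the twice differentiable case let $k=2$ and $\theta_s^0=B(W_s,W_s)$. Put $\delta=\eps^{k+1}$. Taylor's formula gives $\theta/\delta\to\theta^0$ pointwise. Since $|\varrho(v)|\le C|v|^ke^{C|v|^2}$, dominated convergence gives convergence in $L^4(\dd s\otimes\dd\mathbb P)$. Hence $Y/\delta\to Y_0=\int_0^1\theta_s^0\cdot\dd W_s$ in $L^2$.

It follows that $\psi(e^Y)/\delta^2\to Y_0^2/2$ in probability. The expectations also converge, because $\E\psi(e^Y)=\frac12\E\int_0^1|\theta_s|^2\dd s$. By Scheff\'e's lemma the convergence holds in $L^1$, so $\psi(e^Y)/\delta^2$ is uniformly integrable along any sequence $\eps\to0$. The inequality $|u-1|\le C(\sqrt{\psi(u)}+\psi(u))$ now gives $(e^Y-1)/\delta\to Y_0$ in $L^1$.

On the $n$th Wiener chaos, conditioning on $\xi_1$ acts as the $n$th tensor power of the orthogonal projection of $L^2([0,1];\R^d)$ onto the span of the rows of $s\mapsto e^{\eps^2J(1-s)}$. These projections converge in norm to the projection onto constant functions. Since $Y_0$ lies in finitely many chaoses, $\E[Y_0\mid\xi_1]\to\E[Y_0\mid W_1]$ in $L^2$. Therefore
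\[
(U-1)/\delta\to\E[Y_0\mid W_1]\quad\text{in }L^1 .
\]
Jensen's inequality gives $0\le\psi(U)\le\E[\psi(e^Y)\mid\xi_1]$. Thus $\psi(U)/\delta^2$ is uniformly integrable, and
$\E\psi(U)/\delta^2\to\frac12\E\bigl[\E[Y_0\mid W_1]^2\bigr]$.

For $k=1$ both limits vanish. For $k=2$, the first-chaos part of $Y_0$ is $\frac12\Delta f(0)\cdot\int_0^1s\,\dd W_s$, and the remainder lies in the third chaos. Averaging their kernels produces the factors $\int_0^1s\,\dd s$ and $\int_0^1s^2\,\dd s$, respectively. Hence $\E[Y_0\mid W_1]=D(W_1)$. \qed

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

We use the classical Gaussian bounds (\cite{Aro}; see also \cite[Theorem 1.2]{MPZ}). If the drift and diffusion matrix are bounded and Lipschitz on $\R^d$, and the latter is uniformly positive definite, then the transition PDF satisfies
\begin{equation}\label{aronson}
C^{-1}t^{-d/2}e^{-C|y-x|^2/t}\le p(y,t|x)\le Ct^{-d/2}e^{-|y-x|^2/(Ct)},\qquad 0<t\le1 .
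\end{equation}
Here $C$ depends only on $d$ and these bounds. By the strong Markov property, the process killed at its exit time $\tau_O$ from a ball $O$ has density
\begin{equation}\label{killed}
p^O(y,t|x)=p(y,t|x)-\E_x\bigl[p(y,t-\tau_O|X_{\tau_O});\ \tau_O<t\bigr].
\end{equation}
The killed law depends only on the coefficients in $\overline O$.

Let $x_0$ range over a compact subset of $\Omega_0$. The estimates in the three lemmas below are uniform on this set whenever their hypotheses are. Choose $\chi\in C_c^\infty(\Omega_0;[0,1])$ equal to one near the compact set. Let $\tilde p$ be the transition PDF for $\tilde f=\chi f$ and $\tilde a=\chi a+(1-\chi)I$. Let $O$ be a ball of fixed radius centered at $x_0$ on which $\chi=1$. The original and modified processes have the same killed density $p^O$. By \eqref{aronson} and \eqref{killed},
\begin{equation}\label{local}
0\le\tilde p-p^O\le Ce^{-c/t}\ \text{ on the concentric ball of half the radius},\qquad
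\int p^O\ge1-Ce^{-c/t}.
\end{equation}
In particular, $\nu_t-p^O\dd y$ is a nonnegative measure of mass at most $Ce^{-c/t}$.

From now on, except in Lemma~\ref{lem:low}, we use normalized coordinates. Put $\eps=\sqrt t$ and $z=v/\eps$. A bar denotes a rescaled density, $\bar q(z)=\eps^dq(\eps z)$. The \emph{core} with parameter $L$ is the set $\{|z|^2\le L\log(1/\eps)\}$. We write $\cO_c(\eps^s)$ for a function that is $\cO(\eps^s)$ uniformly on the core, for each fixed $L$.

\subsection{Expansion of the transition PDF}

Give the monomial $t^kv^\alpha$ the weight $2k+|\alpha|$. Let $\mathcal W$ be the space of formal series $w=\sum_{k\ge-1}t^k\ell_k(v)$ whose monomials all have weight at least one. If $\ell_{k,n}$ is the homogeneous part of $\ell_k$ of degree $n$, then
\begin{equation}\label{Pj}
w=\sum_{j\ge1}\eps^jP_j(z),\qquad P_j=\sum_{2k+n=j}\ell_{k,n}.
\end{equation}
Thus $P_j$ has degree at most $j+2$ and the parity of $j$.

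Put $\mathsf e=a-I$, $b=\nabla\cdot a-f$ and $h=\frac12\nabla\cdot\nabla\cdot a-\nabla\cdot f$. Substituting $p=\varphi_te^w$ into the FPE $\partial_tp=\frac12a:\nabla^2p+b\cdot\nabla p+hp$ gives
\begin{equation}\label{formal}
\begin{split}
\Bigl(t\partial_t+v\cdot\nabla-\frac t2\Delta\Bigr)w
={}&\frac{v\cdot\mathsf ev}{2t}-\frac12\operatorname{tr}\mathsf e-b\cdot v+th\\
&+\frac t2\,\mathsf e:\nabla^2w-v\cdot\mathsf e\nabla w+\frac t2\nabla w\cdot a\nabla w+t\,b\cdot\nabla w .
\end{split}
\end{equation}

\begin{lemma}\label{lem:exp}
With the coefficients replaced by their Taylor series at $0$, equation \eqref{formal} has a unique solution in $\mathcal W$. For this solution and every $N$,
\begin{equation}\label{expansion}
\log(\bar p^O/\varphi)=\sum_{j=1}^N\eps^jP_j+\cO_c(\eps^{N+1/2}).
\end{equation}
\end{lemma}

\begin{proof}
The operator on the left of \eqref{formal} preserves weight. On each weight space it is triangular with respect to the power of $t$, with diagonal entries $k+|\alpha|>0$. Since $\mathsf e(0)=0$, the right side belongs to $\mathcal W$, and its part of weight $j$ involves only parts of $w$ of smaller weight. Existence and uniqueness follow by induction.

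Write formally $e^w=\sum_{j\ge0}\eps^jE_j(z)$, with polynomials $E_j$ and $E_0=1$. For $n\ge d+1$, put $u(v,t)=\varphi_t(v)\sum_{j\le n}\eps^jE_j(v/\eps)$. Let $r$ be the residual of $u$ in the FPE with the modified coefficients. Then
\[
\eps^{d+2}r(\eps z,t)=\Bigl[\tfrac12(\eps\partial_\eps-z\cdot\nabla-d)-\tfrac12\tilde a(\eps z):\nabla^2-\eps\tilde b(\eps z)\cdot\nabla-\eps^2\tilde h(\eps z)\Bigr]\Bigl(\varphi\sum_{j\le n}\eps^jE_j\Bigr).
\]
By \eqref{formal}, the Taylor coefficients of $\eps^0,\dots,\eps^n$ vanish. All derivatives of the modified coefficients are bounded, so the expression is at most $C\eps^{n+1}(1+|z|)^C\varphi(z)$ in absolute value. Hence $\|r(\cdot,t)\|_\infty\le Ct^{(n-1-d)/2}$.

Since $u(\cdot,t)\to\delta_0$ as $t\to0$, Duhamel's formula gives
\[
u(v,t)-\tilde p(v,t|0)=\int_0^t\!\!\int\tilde p(v,t-s|y)\,r(y,s)\,\dd y\,\dd s .
\]
By \eqref{aronson}, this is bounded by $C\eps^{n+1-d}$. Together with \eqref{local}, we obtain $\bar p^O=\varphi\sum_{j\le n}\eps^jE_j+\cO_c(\eps^{n+1})$. On the core, $\varphi\ge c\eps^{L/2}$, and each polynomial is bounded by a power of $\log(1/\eps)$. Choose $n\ge N+L+d+1$, divide by $\varphi$ and expand the logarithm.
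\end{proof}

\subsection{From the expansion to the discrepancies}

Under (G), $\nu_t$ has a density $p$, since it is the increasing limit of the laws killed outside large balls. The following bound controls the entropy in the tails.

\begin{lemma}\label{lem:low}
Under (G), $-\log p(y,t|x_0)\le Ct^{-1}e^{C|y|^2}$ for $0<t\le1$ and almost every $y$.
\end{lemma}

\begin{proof}
There are $\rho\ge2$ and $c_0>0$, depending only on $d$, with the following property. Suppose that on $\{|\xi|\le\rho\}$ the diffusion matrix lies between $\frac12I$ and $\frac32I$, the drift is bounded by one, and both are $1$-Lipschitz. Then the law at time one, started from $0$, dominates $c_0\,\dd\xi$ on the unit ball. To see this, extend the coefficients by composing with the projection onto the ball of radius $\rho$. The constant in \eqref{aronson} is then independent of $\rho$. For $|\xi|\le1$, the subtracted term in \eqref{killed} tends uniformly to zero as $\rho\to\infty$.

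Fix $y$ and set
\[
R=|x_0|+|y|+1,\quad M=Ke^{KR^2},\quad n=\lceil9\rho^2R^2M^5/t\rceil,\quad \tau=t/n,\quad \delta=\tfrac13\sqrt{\tau/M}.
\]
Let $O_i$ be the ball of radius $\delta$ centered at $x_0+\frac in(y-x_0)$. Consecutive centers are at distance at most $R/n\le\delta$.

For $x\in O_i$, change variables by $x'=x+\sqrt\tau\,a(x)^{1/2}\xi$ and divide time by $\tau$. The region $|\xi|\le\rho$ stays inside $\{|x'|\le R\}$. There the new diffusion matrix equals $I$ at $0$ and has Lipschitz constant at most $\sqrt\tau M^{5/2}\le1/(3\rho)$. The new drift is bounded by $\sqrt\tau M^{3/2}\le1$ and has Lipschitz constant at most $\tau M^2\le1$. Moreover, $O_{i+1}$ lies in $\{|\xi|\le1\}$.

Thus the time-$\tau$ law from $x$ has density at least $c_0(\tau M)^{-d/2}$ on $O_{i+1}$, and it gives this ball mass at least $cM^{-d}$. Iterating gives $p(\cdot,t|x_0)\ge(cM^{-d})^n$ almost everywhere on $O_n$, which is a neighborhood of $y$. Finally, $n(1+\log M)\le Ct^{-1}e^{C|y|^2}$.
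\end{proof}

\begin{lemma}\label{lem:comp}
Let $\mu_t$ be probability measures with densities $q$ such that $\bar q\le Ce^{-c|z|^2}$. Suppose that, for some $j\ge1$,
\[
\log(\bar p^O/\bar q)=\eps^j\Gamma_\eps+\cO_c(\eps^{j+1/2}),
\]
where the polynomials $\Gamma_\eps$ have bounded degrees and coefficients. Then, for each polynomial $F$,
\begin{align}
\int F(v/\eps)(\tilde p-q)\,\dd v&=\eps^j\,\E[F(Z)\Gamma_\eps(Z)]+o(\eps^j),\label{mom}\\
\|\mu_t-\nu_t\|_{\TV}&=\tfrac12\eps^j\|\Gamma_\eps\|_1+o(\eps^j),\label{tv}\\
H(\mu_t\mid\nu_t)&=\tfrac12\eps^{2j}\|\Gamma_\eps\|_2^2+o(\eps^{2j}),\label{kl}
\end{align}
where \eqref{kl} assumes (G). Without the bound on $\bar q$, \eqref{tv} and \eqref{kl} hold with $\ge$ in place of equality.
\end{lemma}

\begin{proof}
Put $u=\log(\bar p^O/\bar q)$. On the core, $u\to0$ and $\bar q/\varphi\to1$ uniformly, and $\bar p^O-\bar q=\bar q(e^u-1)$. Together with \eqref{local}, this gives the stated main terms in \eqref{mom} and \eqref{tv}. Outside the core, \eqref{aronson}, \eqref{local} and the bound on $\bar q$ give a contribution $\cO(\eps^{cL})$, with $c$ independent of $L$. Choose $L$ large.

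For \eqref{kl}, write $H=\int\eta(\bar q,\bar p)\,\dd z$, where $\eta(q,p)=q\log(q/p)-q+p\ge0$. On the core,
\[
\eta(\bar q,\bar p^O)=\bar q\,(e^u-1-u),
\]
whose integral gives the main term. There $\bar p\ge\bar p^O\ge\bar q/2$ for small $\eps$. Since $|\partial_p\eta|\le1$ for $p\ge q/2$, replacing $\bar p^O$ by $\bar p$ changes the integral by at most $Ce^{-c/t}$. Outside the core, Lemma~\ref{lem:low} gives
\[
0\le\eta(\bar q,\bar p)\le C\eps^{-2}e^{C\eps^2|z|^2}\,\bar q+\bar p .
\]
The integral of this bound is $\cO(\eps^{cL-2})$, which is negligible for large $L$. For the last assertion, discard the nonnegative contributions from outside the core.
\end{proof}

Call a family of PDFs $q$ \emph{regular} if $\log(q/\varphi_t)=t^{-1}\Psi(v,t)$ near $(0,0)$, where $\Psi$ is smooth up to $t=0$ and its Taylor series has only terms of weight at least three. The series of $t^{-1}\Psi$ then belongs to $\mathcal W$. Write it as $\sum_j\eps^jQ_j(z)$. By Taylor's theorem, \eqref{expansion} holds for $\bar q$ with $Q_j$ in place of $P_j$. Hence, if $Q_i=P_i$ for all $i<j$, the expansion required in Lemma~\ref{lem:comp} holds with $\Gamma_\eps=P_j-Q_j$.

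A Gaussian family with smooth mean $m_t=\cO(t)$ and smooth covariance $\Sigma_t=tI+\cO(t^2)$ is regular, satisfies the tail bound and has $\deg Q_j\le2$. Let $\tilde m_t,\tilde\Sigma_t$ be the mean and covariance of $\tilde p$. Let $\Pi$ be the projection in $L^2(\varphi)$ onto the orthogonal complement of the polynomials of degree at most two. If $Q_i=P_i$ for $i<j$, then \eqref{mom} with $\deg F\le2$ gives
\begin{equation}\label{decomp}
P_j-Q_j=\Pi P_j+z\cdot\mathfrak m_j+\tfrac12\wick{z\cdot\mathfrak S_jz},\qquad
\mathfrak m_j=\lim_{t\to0}\frac{\tilde m_t-m_t}{\eps^{j+1}},\quad
\mathfrak S_j=\lim_{t\to0}\frac{\tilde\Sigma_t-\Sigma_t}{\eps^{j+2}} .
\end{equation}
We may use covariances in place of second moments here, because the rescaled means are $\cO(\eps)$ and differ by $\cO(\eps^j)$.

\subsection{The first non-Gaussian term}

We show that, in classes I--V and at every $x_0\in\Omega_0$,
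\begin{equation}\label{first}
\Pi P_j=0\quad(j<\kappa),\qquad \Pi P_\kappa=D^* .
\end{equation}
Only the terms with $n\ge3$ in \eqref{Pj} contribute to $\Pi P_j$. Also, $\Pi P=\wick{P}$ if $P$ is homogeneous of degree three or four.

The coefficient of $t^{-1}$ in \eqref{formal} is
\begin{equation}\label{eik}
(v\cdot\nabla-1)\ell_{-1}=\tfrac12v\cdot\mathsf ev-v\cdot\mathsf e\nabla\ell_{-1}+\tfrac12\nabla\ell_{-1}\cdot a\nabla\ell_{-1}.
\end{equation}
Its cubic part gives $\ell_{-1,3}=\frac14v\cdot A(v)$. This proves \eqref{first} in class I.

In class II, expand $a=I+a_1+a_2+\cdots$ into homogeneous parts, so that $a_1(v)v=A(v)$. The Killing condition makes $s\mapsto v\cdot a(sv)^{-1}v$ constant. Thus $v\cdot a(v)^{-1}v=|v|^2$ for small $v$. Since $a^{-1}=I-a_1+(a_1^2-a_2)+\cdots$, we obtain
\[
v\cdot A(v)=0,\qquad v\cdot a_2(v)v=|A(v)|^2 .
\]
Hence $\ell_{-1,3}=0$, and the quartic part of \eqref{eik} gives $\ell_{-1,4}=\frac16|A(v)|^2$. This proves \eqref{first} in class II.

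If $a$ is constant, then $\ell_{-1}=0$. The coefficients of $t^0$ and $t^1$ in \eqref{formal} become
\begin{equation}\label{transport}
v\cdot\nabla\ell_0=v\cdot f,\qquad
(1+v\cdot\nabla)\ell_1=\tfrac12\Delta\ell_0+\tfrac12|\nabla\ell_0|^2-f\cdot\nabla\ell_0-\nabla\cdot f .
\end{equation}
Thus $\Pi P_1=\Pi P_2=0$ and $\ell_{0,3}=\frac13v\cdot B(v,v)$. This proves \eqref{first} in class III.

In classes IV and V, $f=f_0+Jv+B(v,v)$ and $v\cdot B(v,v)=0$. Hence $\ell_0=f_0\cdot v+\frac12v\cdot Sv$, exactly as for the linearized drift. Let $\ell_1^{\mathrm{lin}}$ be the solution of the second equation in \eqref{transport} with $B=0$. It has degree at most two. Subtracting the two equations and solving degree by degree gives
\begin{equation}\label{l1}
\ell_1-\ell_1^{\mathrm{lin}}=-\tfrac14Sv\cdot B(v,v)-\tfrac13f_0\cdot B(v,v)-\tfrac12\nabla\cdot\bigl(B(v,v)\bigr).
\end{equation}
So the only term with $n\ge3$ and weight at most five is $\ell_{1,3}=-\frac14Sv\cdot B(v,v)$, which has weight five. This completes the proof of \eqref{first}.

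\subsection{Proof of part (i) and of the linear case}

Dynkin's formula for the modified process gives $\tilde m_t-m_t^*=\cO(t^4)$ and $\tilde\Sigma_t-\Sigma_t^*=\cO(t^4)$. Thus, for $\sigma_t^*$, we have $\mathfrak m_j=0$ and $\mathfrak S_j=0$ for $j\le5$. By induction, \eqref{decomp} and \eqref{first} give $Q_j=P_j$ for $j<\kappa$ and $P_\kappa-Q_\kappa=D^*$. Lemma~\ref{lem:comp} proves the claims for $\sigma_t^*$.

For the mean and covariance of $\sigma_t$, Dynkin's formula gives
\[
\tilde m_t-m_t=\tfrac14t^2\Delta f(0)+\cO(t^3),\qquad
\tilde\Sigma_t-\Sigma_t=\tfrac12t^2(\cL a)(0)+\cO(t^3).
\]
In classes I--IV, the same induction gives $Q_j=P_j$ for $j<\lambda$ and $P_\lambda-Q_\lambda=D$. In class V it gives $Q_j=P_j$ for $j\le3$.

The density of $\sigma_t$ is regular and solves the linearized FPE. By uniqueness, its series is the solution of \eqref{formal} for the linearized coefficients. In class V, \eqref{l1} therefore shows that $P_4-Q_4$ equals $-\frac13f_0\cdot B(z,z)$ up to a constant. It has mean zero by \eqref{mom}, so it equals $D$. In class VI, uniqueness gives $P_j=Q_j$ for all $j$. Lemma~\ref{lem:comp} now proves all the claims for $\sigma_t$.

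\subsection{Proof of part (ii)}

Choose Gaussians $\gamma_t$ that attain the infimum under consideration up to $t^{\kappa+1}$. Part (i), together with Pinsker's inequality in the entropy case, gives $\|\gamma_t-\sigma_t^*\|_{\TV}=\cO(\eps^\kappa)$.

After rescaling, the two characteristic functions differ by $\cO(\eps^\kappa)$. That of $\sigma_t^*$ is bounded away from zero on $\{|\xi|\le1\}$, so their ratio is $1+\cO(\eps^\kappa)$ there. The continuous logarithm of the ratio that vanishes at $0$ is $i\xi\cdot\delta m-\frac12\xi\cdot\delta\Sigma\,\xi$, where $\delta m$ and $\delta\Sigma$ are the differences of the rescaled means and covariances. Hence both differences are $\cO(\eps^\kappa)$.

In particular, $\gamma_t$ satisfies the tail bound of Lemma~\ref{lem:comp}. Moreover, $\log(\dd\sigma_t^*/\dd\gamma_t)=\eps^\kappa R_\eps(z)$, where $R_\eps$ has degree at most two and bounded coefficients. Apply Lemma~\ref{lem:comp} with $\Gamma_\eps=D^*+R_\eps$. This gives the total variation bound. It also gives the entropy lower bound, since $\|D^*+R_\eps\|_2^2=\|D^*\|_2^2+\|R_\eps\|_2^2$. The matching upper bound is supplied by $\sigma_t^*$.

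\subsection{Proof of part (iii)}

The polynomial $D^*$ is orthogonal to the polynomials of degree at most two, so the constants in (ii) are positive whenever $D^*\ne0$. In classes I--III, $D^*\ne0$ also implies $D\ne0$. By continuity, it suffices in these classes to find one initial state with $D^*\ne0$.

\emph{Class I.} In normalized coordinates, $v^\top(\partial_va^{-1})(0)v=-v\cdot A(v)$. Thus $D^*\ne0$ at any point where the Killing condition fails.

\emph{Class II.} If $A\equiv0$ at $x_0$, then the tensor $\partial_ka_{ij}(0)$ is symmetric in $(i,j)$ and antisymmetric in $(j,k)$. Such a tensor vanishes. Hence $D^*\ne0$ wherever $\nabla a\ne0$. Such a point exists because $\Omega_0$ is connected and $a$ is not constant.

In the remaining classes $a$ is constant. Fix linear coordinates in which $a=I$. Normalized coordinates at different initial states then differ only by translations.

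\emph{Class III.} Suppose that $D^*=0$ throughout $\Omega_0$. Polarization gives
\[
\partial_j\partial_kf_i+\partial_k\partial_if_j+\partial_i\partial_jf_k=0\qquad\text{on }\Omega_0 .
\]
Differentiating shows that any three of the four quantities
\[
\partial_j\partial_k\partial_lf_i,\qquad\partial_i\partial_k\partial_lf_j,\qquad
\partial_i\partial_j\partial_lf_k,\qquad\partial_i\partial_j\partial_kf_l
\]
sum to zero. All four therefore vanish. Since $\Omega_0$ is connected, $f$ is a polynomial of degree at most two, and its quadratic part satisfies $v\cdot B(v,v)=0$. So $f$ is affine or conservative quadratic, a contradiction.

\emph{Classes IV and V.} Here $B\ne0$ does not depend on the initial state, and polarization gives
\begin{equation}\label{cyc}
u\cdot B(v,w)+v\cdot B(w,u)+w\cdot B(u,v)=0 .
\end{equation}
Move the initial state from $0$ to $y$. The Jacobian becomes $J+2B(y,\cdot)$. By \eqref{cyc}, its symmetric part $S_y$ satisfies $S_yz\cdot w=Sz\cdot w-y\cdot B(z,w)$. Therefore
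\[
S_yz\cdot B(z,z)=Sz\cdot B(z,z)-y\cdot B\bigl(z,B(z,z)\bigr).
\]
Using \eqref{cyc} again,
\[
-z\cdot B\bigl(z,B(z,z)\bigr)=\tfrac12|B(z,z)|^2 ,
\]
so the part linear in $y$ is not identically zero. Hence $D^*\ne0$ for all $y$ outside a proper affine subspace.

In class IV, $D=\frac14\Delta f\cdot z$ is nonzero at every initial state. In class V, $D=0$ requires $f(y)\cdot B(z,z)=0$ for all $z$. The part of this polynomial that is quadratic in $y$ is $B(y,y)\cdot B(z,z)$, which equals $|B(z,z)|^2$ at $y=z$. Hence $D\ne0$ outside a proper algebraic set. The exceptional sets are closed and have measure zero, which completes the proof. \qed

\section{Proof of Proposition~\ref{prop:flow}}\label{app:flow}

We keep the notation of Appendix~\ref{app:main}. The change to normalized coordinates preserves increasing lower-triangular maps. For a smooth flow, the Taylor series of $T(v,t)-v$ has only terms of weight at least two. Thus $\mu_t^T$ is regular, with
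\begin{equation}\label{PsiT}
\Psi_T(v,t)=\Psi_\sigma(T(v,t),t)-\tfrac12\bigl(|T(v,t)|^2-|v|^2\bigr)+t\log\det\nabla T(v,t),
\end{equation}
where $\Psi_\sigma$ corresponds to $\sigma_t$. Let $Q_j$ be the polynomials of $\mu_t^T$.

Since $\Psi_\sigma(\cdot,0)=0$, the condition $T(\cdot,0)=\mathrm{Id}$ implies $\Psi_T(\cdot,0)=0$. The series then has no $t^{-1}$ term, and so
\begin{equation}\label{deg}
\deg Q_j\le j\qquad\text{if }T(\cdot,0)=\mathrm{Id}.
\end{equation}

\emph{Part (i).} Here $\kappa\le2$. If $\kappa=2$ and $Q_1\ne P_1$, the lower bounds of Lemma~\ref{lem:comp} with $j=1$ are stronger than those claimed. Otherwise apply them with $j=\kappa$. By \eqref{first} and \eqref{deg}, $P_\kappa-Q_\kappa$ is $D^*$ plus a polynomial of degree at most two. This proves (i).

\emph{Part (ii).} Let $F(v,t)$ be a polynomial vector field whose monomials have weight at least two, with $F_i$ depending only on $v_1,\dots,v_i,t$. Choose $\chi_i\in C_c^\infty(\R^i)$ equal to one near zero, and set
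\[
T_i(v,t)=v_i+\chi_i(v_1/r,\dots,v_i/r)\,F_i(v,t).
\]
Then $\|\nabla T-I\|\le C(r+t/r)\le\frac12$ on $\R^d$, if first $r$ and then $t_0$ are small. So $T$ is an increasing triangular smooth flow. It satisfies $|T(v,t)|\ge\frac12|v|-Ct$ and $\det\nabla T\le2^d$. Hence $\mu_t^T$ obeys the tail bound of Lemma~\ref{lem:comp}. The $Q_j$ do not depend on the cutoffs.

We construct $F$ by induction, starting from $F=0$. Suppose that $Q_i=P_i$ for $i<j$. By \eqref{mom}, $P_j-Q_j$ has mean zero. Its degree and parity then give
\[
P_j-Q_j=\sum_\alpha c_\alpha\He_\alpha,\qquad 1\le|\alpha|\le j+2,\quad|\alpha|\equiv j\pmod2 .
\]
Let $i(\alpha)$ be the largest index with $\alpha_i>0$, and define
\[
V(z)=-\sum_\alpha c_\alpha\He_{\alpha-e_{i(\alpha)}}(z)\,e_{i(\alpha)} .
\]
This field is lower triangular. The identity $\He_\alpha=(z_i-\partial_i)\He_{\alpha-e_i}$ gives
\[
\nabla\cdot V-z\cdot V=P_j-Q_j .
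\]
Since $V$ has degree at most $j+1$ and the parity of $j+1$, the field $\eps^{j+1}V(v/\eps)$ is a polynomial in $(v,t)$ of weight $j+1$. Add it to $F$. By \eqref{PsiT}, this leaves $Q_1,\dots,Q_{j-1}$ unchanged and adds $\nabla\cdot V-z\cdot V$ to $Q_j$. Thus $Q_j=P_j$ for the new flow. After $N$ steps, Lemma~\ref{lem:comp} gives the claimed bounds.

Finally, if $a$ is constant, then $\ell_{-1}=0$ and $\deg P_j\le j$. If $F(\cdot,0)=0$ before step $j$, then \eqref{deg} gives $\deg V\le j-1$, so the added field is divisible by $t$. By induction, $T(\cdot,0)=\mathrm{Id}$ at every step. \qed

\begin{thebibliography}{99}
\bibitem{AS} Y. A\"it-Sahalia. Closed-form likelihood expansions for multivariate diffusions. \emph{Ann. Statist.} 36, 2008.
\bibitem{Aro} D. G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa} 22, 1968.
\bibitem{BCG} S. G. Bobkov, G. P. Chistyakov and F. G\"otze. Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem. \emph{Ann. Probab.} 41, 2013.
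\bibitem{BRS} V. I. Bogachev, M. R\"ockner and S. V. Shaposhnikov. Distances between transition probabilities of diffusions and applications to nonlinear Fokker--Planck--Kolmogorov equations. \emph{J. Funct. Anal.} 271, 2016.
\bibitem{BPP} P. Bras, G. Pag\`es and F. Panloup. Total variation distance between two diffusions in small time with unbounded drift: application to the Euler-Maruyama scheme. arXiv:2111.09605.
\bibitem{Dal} A. S. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. \emph{J. R. Stat. Soc. Ser. B} 79, 2017.
\bibitem{Dav} A. M. Davie. Polynomial perturbations of normal distributions. Preprint, University of Edinburgh, 2017.
\bibitem{IB} Y. Iguchi and A. Beskos. A closed-form transition density expansion for elliptic and hypo-elliptic SDEs. arXiv:2502.07047.
\bibitem{Kap} J. Kappler. Short-time Fokker-Planck propagator beyond the Gaussian approximation. arXiv:2405.18381.
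\bibitem{Kes} M. Kessler. Estimation of an ergodic diffusion from discrete observations. \emph{Scand. J. Statist.} 24, 1997.
\bibitem{MPZ} S. Menozzi, A. Pesce and X. Zhang. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. \emph{J. Differential Equations} 272, 2021.
\bibitem{RW} P. Ren and F.-Y. Wang. Bi-coupling method and applications. arXiv:2302.13500.
\bibitem{SS} D. Sanz-Alonso and A. M. Stuart. Gaussian approximations of small noise diffusions in Kullback-Leibler divergence. arXiv:1605.05878.
\bibitem{SN} R. Saporiti and F. Nobile. Neural Galerkin normalizing flow for transition probability density functions of diffusion models. arXiv:2603.18907.
\bibitem{SO} I. Shoji and T. Ozaki. Estimation for nonlinear stochastic differential equations by a local linearization method. \emph{Stochastic Anal. Appl.} 16, 1998.
\bibitem{Wat} S. Watanabe. Analysis of Wiener functionals (Malliavin calculus) and its applications to heat kernels. \emph{Ann. Probab.} 15, 1987.
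\bibitem{Zeng} L. Zeng, X. Wan, Y. Wang, F. Nobile and T. Zhou. A transition-density-based operator learning method for Fokker-Planck equations with various initial distributions. arXiv:2606.09434.
\bibitem{Zhao} Z. Zhao, T. Karvonen, R. Hostettler and S. S\"arkk\"a. Taylor moment expansion for continuous-discrete Gaussian filtering and smoothing. arXiv:2001.02466.
\end{thebibliography}

\end{document}
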